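# A Short Proof of the Runtime of MMAS\* on LeadingOnes

Claude

*Autonomous unpublished manuscript*

## Abstract

Neumann, Sudholt and Witt (2007) stated that the ant colony algorithm MMAS\* with evaporation factor $\rho=1/\mathrm{poly}(n)$ needs expected time $\Omega(n^2+n/\rho)$ on LeadingOnes. This is false for small $\rho$, as an upper bound in their later journal article shows. We give a short, elementary proof that for $2^{-n^{1/10}}\le\rho\le1$, and so for every $\rho=1/\mathrm{poly}(n)$, the expected time is
$$\Theta\left(n^2+\frac{n}{\rho\,\log\big(2+1/(n\rho)\big)}\right).$$
This yields the 2007 bound in exactly the cases where it is true, namely for $\rho=\Omega(1/n)$, and gives the correct order in the remaining cases.

## 1 Introduction

Runtime analyses of Ant Colony Optimization (ACO) ask how the time to find an optimum depends on the problem size $n$ and the evaporation factor $\rho$. A basic test case is MMAS\*, a variant of the MAX-MIN ant system (Stützle and Hoos, 2000) introduced by Gutjahr and Sebastiani (2007), on the function LeadingOnes. Lower bounds are the difficult part, since they require control of the pheromones of bits that do not yet influence the fitness.

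The main lower bound of Neumann, Sudholt and Witt (2007, Theorem 10) states that the expected optimization time is $\Omega(n^2+n/\rho)$ whenever $\rho=1/\mathrm{poly}(n)$. **This statement does not hold in full as printed.** The journal version (Neumann, Sudholt and Witt, 2009) proves the upper bounds $O(n^2+n/\rho)$ and $O(n^2\rho^{-\varepsilon}+n/(\rho\log(1/\rho)))$ for every constant $\varepsilon>0$; see also Kötzing, Neumann, Sudholt and Wagner (2011, Theorem 9). For $\rho=n^{-2}$, the second bound gives $O(n^3/\log n)$, which contradicts $\Omega(n^3)$.

The journal version is the closest earlier work known to us. It replaces the lower bound by
$$\Omega\left(n^2+\frac{n}{\rho\log(2/\rho)}\right)\qquad\text{for }\rho=1/\mathrm{poly}(n),\tag{1}$$
with a proof of several pages that includes a martingale analysis of the time pheromones need to reach their borders. (We report (1) and its method from memory. Nothing below relies on them.)

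In this paper we put
$$u:=2+\frac1{n\rho}$$
and prove the lower bound $\Omega(n^2+n/(\rho\log u))$ for $2^{-n^{1/10}}\le\rho\le1$. This implies (1). It is sometimes stronger: for $\rho=1/(n\log n)$, it gives $\Omega(n^2\log n/\log\log n)$ instead of $\Omega(n^2)$. A matching upper bound shows that it also covers every true case of the 2007 statement.

We keep two ideas from earlier work. Bits behind the leftmost zero are unbiased (Droste, Jansen and Wegener, 2002; Doerr, Neumann, Sudholt and Witt, 2007), and many of them drift to the lower pheromone border (Neumann, Sudholt and Witt, 2007). The simplification comes from indexing the run by fitness levels instead of improvements, and from requiring only one bit at a time to be at its border. What remains is one union bound, used three times, and one variance computation. We need no count of free-riders, no Chernoff bounds, no martingale theorems and no case distinction on $\rho$.

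Section 2 defines the algorithm. Section 3 contains the upper bound and, independently of it, the lower bound. Section 4 concludes.

## 2 The Algorithm

The function $\mathrm{LO}(x)=\sum_{i=1}^n\prod_{k=1}^i x_k$, called LeadingOnes, counts the leading ones of $x\in\{0,1\}^n$. Let $n\ge2$ and $0<\rho\le1$.

On the usual chain construction graph, an ant sets the bits independently. The pheromone on the 1-edge of bit $k$ equals the probability of setting this bit to 1. We call it the *success probability* and write $p_k(t)$ for its value in iteration $t$. Let $\langle y\rangle$ be the point of $[1/n,1-1/n]$ closest to $y$, and let the $U_k(t)$ be independent and uniform on $[0,1]$.

**Algorithm 1 (MMAS\* on LeadingOnes).** Set $p_k(0):=1/2$ for all $k$. For $t=0,1,2,\dots$:

1. Construct $x(t)$, where $x_k(t)=1$ if and only if $U_k(t)<p_k(t)$.
2. If $t=0$ or $\mathrm{LO}(x(t))>\mathrm{LO}(x^*)$, set $x^*:=x(t)$.
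3. Set $p_k(t+1):=\langle(1-\rho)p_k(t)+\rho x^*_k\rangle$ for all $k$.

Let $T_i$ be the first $t$ with $\mathrm{LO}(x(t))\ge i$. These times are almost surely finite, $0=T_0\le T_1\le\dots\le T_n$, and the *optimization time* is $T_n+1$. The solution rewarded in the iterations $T_i\le t<T_{i+1}$ is $x(T_i)$.

Two properties follow directly from step 3. First, rewarding the bit value $b$ in $d\ge0$ consecutive iterations turns a success probability $y$ into
$$\langle(1-\lambda)y+\lambda b\rangle,\qquad\text{where }\lambda=1-(1-\rho)^d\tag{2}$$
and $0^0=1$. Second, whichever values are rewarded,
$$1-p_k(t+s)\ge(1-\rho)^s\,(1-p_k(t)).\tag{3}$$

## 3 LeadingOnes

### 3.1 Upper Bound

The upper bound serves only to show that the lower bound cannot be improved. Its proof is the layering argument of Neumann, Sudholt and Witt (2009), described also by Kötzing et al. (2011, Section 4.2). We change only the choice of the spacing $g$.

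**Theorem 1.** *For $0<\rho\le1$, the expected optimization time of MMAS\* on LeadingOnes is $O(n^2+n/(\rho\log u))$.*

**Proof:** Let $g:=\lceil4/(\rho\ln u)\rceil$. Define stopping times by $\sigma_0:=0$ and $\sigma_i:=\max\{\sigma_{i-1}+g,\,T_i\}$. Before any iteration $t\ge\sigma_{i-1}+g$, each bit $k<i$ has had the value 1 rewarded in the last $(i-k)g$ iterations. By (2),
$$p_k(t)\ge(1-1/n)\big(1-e^{-\rho g(i-k)}\big).$$
Expanding the logarithm gives
$$-\sum_{m\ge1}\ln(1-e^{-\rho gm})=\sum_{\ell\ge1}\frac1{\ell\,(e^{\rho g\ell}-1)}\le\sum_{\ell\ge1}\frac1{\rho g\ell^2}\le\frac2{\rho g}\le\frac{\ln u}2 .$$
Since also $p_i(t)\ge1/n$ and $(1-1/n)^{n-1}\ge1/e$, each such iteration produces at least $i$ leading ones with probability at least $1/(en\sqrt u)$, given the past. Hence $E(\sigma_i-\sigma_{i-1})\le g+en\sqrt u$, and $E(T_n)\le ng+en^2\sqrt u$. The claim follows from
$$n^2\sqrt u\le\frac{n^2u}{\ln u}=\frac{2n^2}{\ln u}+\frac n{\rho\ln u}.\qquad\square$$

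### 3.2 Bits That Are Not Yet Relevant

Fix $j<n$, and let $\mathcal F_j$ be generated by all $U_k(t)$ with $k\le j$ and $t\ge0$. As long as $\mathrm{LO}(x^*)<j$, the first $j$ bits of a new solution decide whether it is accepted. By induction on $t$, the evolution of these bits up to iteration $T_j$ is determined by $\mathcal F_j$, and so are $T_0,\dots,T_j$.

Condition on $\mathcal F_j$. Then the numbers
$$\lambda_m:=1-(1-\rho)^{T_{m+1}-T_m}\qquad(0\le m<j)$$
are constants. By (2), the success probabilities $Y_m:=p_k(T_m)$ of a bit $k>j$ satisfy
$$Y_0=\tfrac12,\qquad Y_{m+1}=\langle(1-\lambda_m)Y_m+\lambda_mB_m\rangle\qquad(0\le m<j),\tag{4}$$
where the coin $B_m$ is 1 with probability $Y_m$ and 0 otherwise, given the earlier coins. Indeed, if $\lambda_m>0$, then $B_m=x_k(T_m)$, and these coins come from distinct iterations. If $\lambda_m=0$, the coin has no effect and we may toss an auxiliary one.

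The sequence $Y_0,\dots,Y_j$ of bit $k$ depends only on $U_k(\cdot)$, and (4) is symmetric under exchanging 0 and 1. Therefore:

> (I) Given $\mathcal F_j$, the values $p_k(T_j)$ for $k>j$ are independent, and each is distributed symmetrically about $1/2$.

### 3.3 Lower Bound

The first lemma says that $r$ levels are rarely crossed quickly, especially if the last of the $r$ bits has a small success probability.

**Lemma 1.** *Let $1\le r\le i\le n$ and $a,d>0$. If $d\le1/(2\rho)$ or $r=1$, then*
$$\mathrm{Prob}\big(T_i-T_{i-r}\le d\ \text{ and }\ p_i(T_i)\le a\big)\le a\,(d+1)\,(3/4)^{r-1}.$$

**Proof:** Let $j:=i-r$, condition on $\mathcal F_j$, and fix an iteration $t=T_j+s$ with $0\le s\le d$. The event that $T_i=t$ and $p_i(t)\le a$ requires $U_i(t)<a$ and $U_k(t)<p_k(t)$ for all $j<k<i$. These uniform variables are independent of the success probabilities in iteration $t$. So the event has probability at most
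$$a\cdot E\Big(\prod_{j<k<i}p_k(t)\Big).$$
For $r=1$ the product is empty. Otherwise $(1-\rho)^s\ge1-\rho s\ge1/2$, and (3) gives $p_k(t)\le(1+p_k(T_j))/2$. By (I), these $r-1$ upper bounds are independent with mean $3/4$. Summing over the at most $d+1$ values of $s$ proves the lemma. $\square$

Slow progress gives later bits time to drift. We measure this by the decay of $E(Y_m(1-Y_m))$, a classical device from population genetics. For related analyses of such genetic drift in search heuristics, see Friedrich, Kötzing and Krejca (2016) and Doerr and Zheng (2020).

**Lemma 2.** *For sufficiently large $n$, all $2^{-n^{1/10}}\le\rho\le1$ and all $n/2<i\le n$,*
$$\mathrm{Prob}\big(p_i(T_i)=1/n\big)\ge1/3 .$$

**Proof:** Let $j:=i-1$, $L:=\lceil n^{1/9}\rceil$ and $M:=L^4$. Then $M^2=o(n)$, and $2M\le j$ for large $n$. Let $S$ be the event that $T_m-T_{m-L}>1/(2\rho)$ for all $L\le m\le j$. By Lemma 1 with $a=1$, it fails with probability at most
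$$n\,\big(1/(2\rho)+1\big)(3/4)^{L-1}=o(1).$$

The event $S$ is determined by $\mathcal F_j$. Condition on $\mathcal F_j$, assume $S$, and consider the chain (4) of bit $i$. Among any $L$ consecutive steps, one has $T_{m+1}-T_m>1/(2\rho L)$ and thus $\lambda_m\ge1-e^{-1/(2L)}\ge1/(4L)$. Any $M$ consecutive steps contain at least $L^3$ such steps, so over them
$$\prod(1-\lambda_m)\le\prod(1-\lambda_m^2)\le e^{-L/16}\le1/n.\tag{5}$$
We split the last $2M$ steps of the chain into two phases of $M$ steps each.

*The first phase brings the bit close to a border.* Let $v(y):=y(1-y)$. If the coin $B$ is 1 with probability $y$, then $Z=(1-\lambda)y+\lambda B$ has mean $y$ and variance $\lambda^2v(y)$. Hence $E(v(Z))=(1-\lambda^2)v(y)$. Replacing $Z$ by $\langle Z\rangle$ increases $v$ by at most $1/n$, so
$$E(v(Y_{m+1}))\le(1-\lambda_m^2)\,E(v(Y_m))+1/n .$$
By (5), the value $Y:=Y_{j-M}$ after the first phase satisfies $E(v(Y))\le(M+1)/n$.

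*The second phase brings it to the border.* If all $M$ coins of this phase are 0, then $Y_j=1/n$ by (5). A zero never increases the success probability, so given $Y$ this happens with probability at least $(1-Y)^M\ge1-MY$. By symmetry, $Y\le1/2$ holds with probability at least $1/2$, and in that case $Y\le2v(Y)$. Thus
$$\mathrm{Prob}(Y_j=1/n)\ge\frac12-2M\,E(v(Y))\ge\frac12-\frac{2M(M+1)}n=\frac12-o(1).$$

Removing the conditioning, we have $p_i(T_{i-1})=1/n$ with probability at least $1/2-o(1)$, uniformly in $i$ and $\rho$. This event implies $p_i(T_i)=1/n$, because bit $i$ of the rewarded solution is 0 in all iterations $T_{i-1}\le t<T_i$. $\square$

It remains to add up expected times over the levels, in the spirit of the fitness-level method with visit probabilities (Doerr and Kötzing, 2021).

**Theorem 2.** *For $2^{-n^{1/10}}\le\rho\le1$, and in particular for $\rho=1/\mathrm{poly}(n)$, the expected optimization time of MMAS\* on LeadingOnes is $\Omega(n^2+n/(\rho\log u))$.*

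**Proof:** Let $n$ be large, and let $(r,d)$ be either of the pairs
$$\Big(1,\ \frac n{12}\Big)\qquad\text{and}\qquad\Big(1+\lceil\log_{4/3}(6u)\rceil,\ \frac1{2\rho}\Big).$$
Both satisfy $r\le n/2$ and $\frac{d+1}n(3/4)^{r-1}\le\frac16$; for the second pair, note that $(d+1)/n\le u$. For every $i>n/2$, Lemma 2 and Lemma 1 with $a=1/n$ give
$$\mathrm{Prob}(T_i-T_{i-r}>d)\ge\frac13-\frac16=\frac16 .$$
At least $n/(2r)$ of the indices $i=n,\,n-r,\,n-2r,\dots$ exceed $n/2$. Summing $E(T_i-T_{i-r})\ge d/6$ over them yields $E(T_n)\ge nd/(12r)$. This is $n^2/144$ for the first pair and $\Omega(n/(\rho\log u))$ for the second. The larger of the two bounds is at least half their sum. $\square$

We can now say precisely which of the earlier statements hold.

**Corollary 1.** *Let $\rho=1/\mathrm{poly}(n)$. The expected optimization time of MMAS\* on LeadingOnes is $\Theta((n^2+n/\rho)/\log u)$. It always satisfies (1), and it is $\Omega(n^2+n/\rho)$ if and only if $\rho=\Omega(1/n)$.*

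**Proof:** We have $n/\rho=n^2(u-2)$ and $u\ge2$. So the common bound of Theorems 1 and 2 is $\Theta(n^2u/\log u)$, while $n^2+n/\rho=\Theta(n^2u)$. These have the same order exactly when $u$ is bounded, that is, when $\rho=\Omega(1/n)$. The bound (1) follows from Theorem 2 and $u\le3/\rho\le(2/\rho)^2$. $\square$

Lemma 1 also shows where the 2007 proof misses the logarithm. That proof bounds the probability of sampling a block of ones and then sums over the *improving* iterations of a phase. But whether an iteration is improving depends on those same bits. Summing over all iterations repairs this, at the price of the factor $d+1$ in Lemma 1.

## 4 Conclusions

We have determined the expected optimization time of MMAS\* on LeadingOnes up to constant factors for $2^{-n^{1/10}}\le\rho\le1$. For the lower bound, one inequality shows that progress is slow. Slow progress sends each bit in the second half of the string to its lower border with constant probability, and the same inequality then gives both terms of the bound.

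The recursion (4) uses that only strict improvements are accepted. We therefore make no claim about the variant MMAS, which also accepts solutions of equal fitness.
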